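# The Limits of PreFair: A Nearly Tight Trade-off Between Time and KL Faithfulness for Fair Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

PreFair generates private, justifiably fair synthetic data from a spanning tree of the attributes. In this tree, every path from a protected attribute to an outcome must pass through an admissible attribute. Choosing the best such tree is NP-hard, and the known polynomial-time methods have no general approximation guarantee. We show how far any method can go when faithfulness is measured by KL divergence from the data.

Let $d$ be the number of attributes and $t$ the number of protected and outcome attributes. Unless P = NP, no polynomial-time algorithm comes within a factor $t^{1-\delta}$ of the best fair tree, for any fixed $\delta>0$. Under the Gap Exponential Time Hypothesis, a factor $r$ cannot be reached in time $2^{o(t/r)}$ times a polynomial, for any nondecreasing, efficiently computable $r=o(t/\log t)$.

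These bounds are nearly tight. Factor $t$ can be reached in polynomial time, and also under differential privacy with an additive noise term. Every factor $r\ge27$ can be reached, without privacy, in time $d^{O(t/r)}$ times a polynomial.

## 1 Introduction

Marginal-based systems such as MST [15] produce differentially private (DP) synthetic data in stages. They select a tree over the attributes, measure the marginals on its edges, and sample from the fitted model. The first stage rests on a theorem of Chow and Liu [5]: the tree of largest total mutual information is the tree closest to the data in KL divergence. Without further constraints, Kruskal's algorithm finds it.

Pujol, Gilad and Machanavajjhala [19] added justifiable fairness [20] to this pipeline. Their system, PreFair, allows only trees in which admissible attributes block all paths between protected and outcome attributes. They proved that finding the best fair tree is NP-hard, and gave an exhaustive algorithm and a greedy one. The greedy algorithm lets an outcome be adjacent only to outcomes and admissible attributes. More recently, PrivCI [8] improved on it experimentally, by running Kruskal's algorithm and refusing an edge only when it would complete a forbidden path. Both heuristics can be arbitrarily far from optimal, even without noise.

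**Example 1.** Let $R_1,R_2,R_3$ be independent, with entropies $H(R_1)>H(R_2)>H(R_3)>0$. Take a protected attribute $p=(R_1,R_3)$, an admissible attribute $a=R_1$, an outcome $o=R_2$, and a further attribute $x=(R_1,R_2,R_3)$. The star centered at $x$ describes the data exactly, but it is unfair. The fair path $p-a-x-o$ has KL divergence $H(R_3)$.

Greedy-PreFair deletes the edge $xo$ at the start. PrivCI takes the heaviest edge $px$ first and must then refuse $xo$. Both end with divergence $H(R_2)$, and the ratio $H(R_2)/H(R_3)$ is unbounded.

NP-hardness of the exact problem does not say whether a better heuristic could always come close to the optimum. It also does not say what lies between greedy selection and exhaustive search.

*We determine the time needed to come within a factor $r$ of the best fair tree in KL divergence, up to a logarithmic factor in the exponent. The result assumes Gap-ETH and covers nondecreasing, efficiently computable ratios with $27\le r=o(t/\log t)$.*

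**Our contributions.** Below, the database has $n$ rows and $d$ attributes, of which $t$ are protected or outcomes.

- **A lower bound** (Theorem 1). Ratio $t^{1-\delta}$ is NP-hard. Under Gap-ETH, a ratio $r$ in the range above cannot be reached in time $2^{o(t/r)}\mathrm{poly}(n,d)$. Richer models give limited help. If the output may be any Bayesian network of in-degree $j$ with a fair skeleton, the same statements hold with $rj$ in place of $r$.
- **A nearly matching algorithm for trees** (Theorem 3). Ratio $t$ is attainable in polynomial time. Every ratio $r\ge27$ is attainable in time $d^{O(t/r)}\mathrm{poly}(n,d)$.
- **A private version of the ratio-$t$ algorithm** (Theorem 4). Its additive error is $\tilde O(d^{3/2}/(n\sqrt\rho))$ for privacy parameter $\rho$. All the experiments in [19] have $t\le4$.
- **A limit for PreFair's maximization objective** (Theorem 2). It is NP-hard to collect a fraction $7/8+\delta$ of the optimal mutual information.

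All results concern the selection of the graph, with mutual information as the score, as in the formal problem statement of [19].

## 2 Preliminaries

**Data.** A database $D$ has $n$ rows over a set $V$ of $d$ attributes with finite domains. We identify $D$ with the distribution of a uniformly random row, so each attribute is a random variable. Information is measured in nats. The weight of a pair is its mutual information, $w(uv)=I(u;v)$.

### 2.1 Networks and Their Loss

A *network* is a directed acyclic graph $G$ on $V$. Its *loss* is the minimum of $\mathrm{KL}(D\|Q)$ over distributions $Q$ that factorize over $G$. The minimum is attained by the conditional distributions of $D$, so
$$\mathrm{loss}(G)=\sum_{v}H(v\mid \mathrm{pa}(v))-H(V).\tag{1}$$
For a spanning tree $T$, directed away from any root, this is the identity of Chow and Liu [5]:
$$\mathrm{loss}(T)=\sum_vH(v)-H(V)-w(T).\tag{2}$$

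The chain rule gives $I(u;v)\le I(u;z)+I(u;v\mid z)$. By symmetry,
$$\min\{w(uz),w(vz)\}\ \ge\ w(uv)-I(u;v\mid z).\tag{3}$$

For a set $E$ of pairs, let $f(E)$ be the largest weight of a forest in $E$. This is the weighted rank function of a matroid, so it is submodular. We write $K_Z$ for the set of all pairs within $Z\subseteq V$.

### 2.2 Fair Graphs

We are given disjoint nonempty sets $P,A,O\subseteq V$ of protected, admissible and outcome attributes. The remaining attributes are *free*. Put $t=|P|+|O|$.

**Definition 1 (Fair graph).** A tree or network is *fair* if every path from $P$ to $O$, ignoring edge directions, contains an attribute of $A$.

For trees, this is the fair Marginals-MST of [19]. For networks, it is the rule applied to PrivBayes [22] in [9].

A *labeling* is a map $\sigma:V\setminus A\to\{0,1\}$ that equals $1$ on $P$ and $0$ on $O$. A pair *crosses* $\sigma$ if its ends are both outside $A$ and have different labels. A graph is fair exactly when some labeling is crossed by none of its edges. To find such a labeling, delete $A$ and give label $1$ to precisely the components that meet $P$.

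Let $E_\sigma$ be the set of pairs that do not cross $\sigma$. It connects $V$, because $A$ is nonempty. Its maximum spanning tree $T(\sigma)$ is fair and has weight $f(E_\sigma)$.

### 2.3 Differential Privacy

Neighboring databases have the same size and differ in one row. A mechanism is $\rho$-zCDP if it satisfies $(\alpha,\alpha\rho)$-Rényi DP for all $\alpha>1$. We use the following facts.

- The parameters $\rho$ add under adaptive composition, and $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP [3].
- Adding Gaussian noise of variance $\varsigma^2$ to a vector of $\ell_2$-sensitivity $\Delta_2$ is $(\Delta_2^2/2\varsigma^2)$-zCDP [3].
- Given $N$ scores of sensitivity $\Delta$, the $\epsilon$-DP exponential mechanism picks one within $(2\Delta/\epsilon)\ln(N/\beta)$ of the best, with probability at least $1-\beta$ [16].
- Mutual information has sensitivity $\Delta=O(\log n/n)$ [22].

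### 2.4 Complexity Assumptions

By the PCP theorem [1], there is an $\eta_0>0$ for which the following task is NP-hard: distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses. *Gap-ETH* [7, 14], in its randomized form, asserts that for some $\eta_0>0$ this task takes time $2^{\Omega(m)}$ on formulas with $m$ clauses. In both statements, each variable may be assumed to occur a bounded number of times, by the linear-size reduction of [18].

A formula is *unmixed* if each clause is *positive* (it has no negated variables) or *negative* (it has only negated variables).

**Lemma 1.** Both statements above hold, with a constant $\eta>0$ in place of $\eta_0$, for unmixed formulas with clauses of both kinds, at most three variables per clause, and a bounded number of occurrences per variable.

Proofs omitted from the main text are in Appendix A.

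## 3 Problem Definition and Intractability

Let $\mathrm{OPT}$ be the least loss of a fair spanning tree. By (2), the trees that attain it are exactly the optimal solutions of PreFair's selection problem. The lower bound applies to a wider class of outputs.

**Definition 2 (Selector).** Let $r(t),j(t)\ge1$ be nondecreasing integer functions, computable in time $\mathrm{poly}(t)$. An *$(r,j)$-selector* takes $(D,P,A,O)$ as input. With probability at least $2/3$, it returns a fair network of in-degree at most $j(t)$ and loss at most $r(t)\cdot\mathrm{OPT}+1$.

Trees have $j=1$. A selector need not be private.

**Theorem 1.** Let $r,j$ be as in Definition 2, and put $\lambda(t)=t/(r(t)j(t))$.

1. Suppose $\lambda(t)\ge t^\delta$ for some $\delta>0$ and all large $t$. Then there is no polynomial-time $(r,j)$-selector unless NP $\subseteq$ BPP, and no deterministic one unless P = NP.
2. Suppose $\lambda(t)=\omega(\log t)$. Then, under Gap-ETH, no $(r,j)$-selector runs in time $2^{o(\lambda(t))}\mathrm{poly}(n,d)$.

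Both statements hold on databases with $d=O(t)$, one admissible attribute, binary protected and outcome attributes, and domains of size $O(j^2\log t)$.

The reduction gives each clause many attributes. Any one variable of the clause determines all of them. No small set of other attributes predicts any of them well. A violated clause is therefore paid for many times over.

**Database construction.** Take an unmixed formula with $m$ clauses, of both kinds, each having at most three variables. Fix integers $q\ge4$ and $M\ge2$, and let $b=\lceil6q\ln M\rceil$.

Choose maps $g_1,\dots,g_M:[b]\to[q]$, any two of which agree on at most $2b/q$ arguments. For random maps, the Chernoff bound shows that a given pair fails with probability at most $e^{-b/3q}\le M^{-2}$. So the maps exist. The method of conditional expectations finds them in time $\mathrm{poly}(M,q)$, since the conditional failure probabilities are binomial tails.

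The database has one *marked* row for each triple $(c,i,y)\in[m]\times[b]\times[q]$, and equally many *blank* rows. Thus $n=2mbq$. Every entry not specified below is $0$.

1. The only admissible attribute $a$ is constant.
2. Each variable $x$ is a free attribute. On the row $(c,i,y)$ it takes the value $(c,i,y)$ if $x$ occurs in clause $c$.
3. Each clause $c$ has $M$ attributes $v_{c,1},\dots,v_{c,M}$. The attribute $v_{c,\ell}$ equals $1$ on the $b$ rows $(c,i,g_\ell(i))$, $i\in[b]$. It is protected if $c$ is positive, and an outcome if $c$ is negative.

Each clause attribute equals $1$ with probability $\theta=1/(2mq)$. Its entropy $h$ satisfies $\theta\ln(1/\theta)\le h\le\theta\ln(e/\theta)$.

If $x$ is nonzero on a fraction $\pi_x$ of the rows, then
$$H(x)=\pi_x\ln n-(1-\pi_x)\ln(1-\pi_x)\le\pi_x\ln(en).$$
Since $\sum_x\pi_x\le3/2$, we get
$$\sum_xH(x)\le\tfrac32\ln(en).\tag{4}$$

We read a labeling of the free attributes as a truth assignment.

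**Lemma 2.**

(a) If some assignment violates $u$ clauses, then some fair tree has loss at most $\frac32\ln(en)+uMh$ and weight at least $(m-u)Mh$.

(b) Let $G$ be a network of in-degree at most $j<q/2$, none of whose edges crosses the labeling $\sigma$. If $\sigma$ violates clause $c$, then for every $\ell$,
$$H(v_{c,\ell}\mid\mathrm{pa}(v_{c,\ell}))\ \ge\ h_j:=(1-2j/q)\,\theta\ln(mq).$$

*Proof.* (a) Root the tree at $a$ and attach every variable to $a$. Attach the attributes of a satisfied clause to a variable that satisfies it. Attach those of a violated clause to $a$. No edge crosses the assignment, so the tree is fair. Each $v_{c,\ell}$ is a function of every variable of $c$. The weight bound follows, and the loss bound follows from (1) and (4).

(b) Write $v=v_{c,\ell}$. Every variable of $c$ has the label opposite to that of $v$, so none of them is a parent of $v$. Let $B$ be the set of rows on which all parents of $v$ equal $0$. It contains the $n/2$ blank rows.

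A row with $v=1$ lies outside $B$ only if some parent $v_{c,\ell'}$ equals $1$ on it. Each such parent accounts for at most $2b/q$ of these rows. Hence $B$ contains at least $(1-2j/q)b$ rows with $v=1$.

On these rows, the conditional probability of $v=1$ given the parents is at most $b/(n/2)=1/(mq)$. Each of them contributes at least $\ln(mq)/n$ to the conditional entropy. All other rows contribute nonnegative amounts. ∎

*Proof of Theorem 1.* Take a formula from Lemma 1, with $m$ large. Fix an integer $C>136/\eta$, and let $t$ be the least integer with $\lambda(t)\ge Cm$. Then $t\ge Cm$. Because $r$ and $j$ are nondecreasing,
$$\lambda(t)\le\frac{t}{t-1}\,\lambda(t-1)<2Cm.$$
In case 1 this gives $t=\mathrm{poly}(m)$. In both cases it gives $\ln t=o(m)$.

Write $r=r(t)$ and $j=j(t)$. Build the database with $q=4j$ and $M=\lfloor t/m\rfloor\ge Crj$. Add $t-mM$ protected attributes that are identically $0$; these do not affect Lemma 2. The construction takes time $\mathrm{poly}(t)$. Bounded occurrence gives domains of size $O(bq)=O(j^2\log t)$, and $d\le t+3m+1=O(t)$.

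Put $\Lambda=\ln(mq)$. For large $m$ we have $\ln M\le m$. Hence $n\le14(mq)^2$ and $\ln(en)\le3\Lambda$.

Suppose the formula is satisfiable. By Lemma 2(a), $\mathrm{OPT}\le4.5\Lambda$. With probability at least $2/3$, the selector therefore returns a fair network $G$ of in-degree at most $j$ and loss at most $4.5r\Lambda+1$. Compute a labeling that no edge of $G$ crosses, and let $u$ be the number of clauses it violates. Here $h_j=\Lambda/(16mj)$, so (1) and Lemma 2(b) give
$$\frac{uM\Lambda}{16mj}\ \le\ \mathrm{loss}(G)+H(V)\ \le\ 4.5r\Lambda+1+\ln n\ \le\ 8.5r\Lambda.$$
Thus $u/m\le136\,rj/M\le136/C<\eta$.

We accept the formula exactly when this procedure yields an assignment that violates fewer than $\eta m$ clauses. This solves the gap problem of Lemma 1 with one-sided error. The running time is polynomial in case 1 and $2^{o(m)}$ in case 2. ∎

**Private mechanisms.** Repeating every row equally often changes no entropy. So Theorem 1 also holds under the promise $n\ge d^{\kappa}$, for any fixed $\kappa$. It therefore covers private mechanisms whose guarantee has an additive term $\mathrm{poly}(d)/n^{\Omega(1)}$.

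**The maximization objective.** The same database limits the mutual information that an efficient algorithm can collect.

**Theorem 2.** For every $\delta>0$, it is NP-hard to find, for a given database, a fair tree whose weight is at least $7/8+\delta$ times the largest weight of a fair tree.

The fraction $1/2$ is easy to reach. Consider the two labelings that give all free attributes the same label; Greedy-PreFair uses one of them. No edge of a fair tree crosses both, so the better of the two trees $T(\sigma)$ suffices.

## 4 Computing a Faithful Fair Tree

We now show that Theorem 1 is nearly tight for trees. The algorithm starts from the unconstrained optimum and chooses edges to cut. Each cut is charged for the weight lost by rerouting it.

### 4.1 The Hub Algorithm

Fix a set $Z\subseteq V$ of *hubs*, and let $uv$ cross a labeling $\sigma$. A *detour* for $uv$ is a path from $u$ to $v$ in $E_\sigma\cup K_Z$ whose interior vertices all lie in $A\cup Z$. Its *width* is the least weight of its edges. A detour always exists, since $u-a-v$ is one for any $a\in A$. Define
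$$\mathrm{cost}_\sigma(uv)=\max\{0,\ w(uv)-\text{the largest width of a detour for }uv\}.$$
This cost depends on $\sigma$ only through the labels of $u$, $v$ and the hubs. A detour may use crossing pairs between hubs. Such pairs enter the costs, but they never enter the output.

> **Algorithm 1: Hub-Cut**
>
> **Input:** $D,P,A,O$ and an integer $k\ge0$. **Output:** a fair tree.
>
> 1. Compute a maximum spanning tree $T_0$, ignoring fairness.
> 2. For every $Z\subseteq V$ with $|Z|\le4k$, and every choice of labels for the free attributes in $Z$:
>    - Among the labelings that extend this choice, find a $\sigma$ that minimizes $\mathrm{cost}(\sigma)$, the sum of $\mathrm{cost}_\sigma(e)$ over the edges $e\in T_0$ that cross $\sigma$.
>    - Compute $T(\sigma)$.
> 3. Return the heaviest tree computed in step 2.

**Theorem 3.** Algorithm 1 runs in time $(2d)^{4k}\mathrm{poly}(n,d)$ and returns a fair tree $T$. If $k=0$, then $\mathrm{loss}(T)\le t\cdot\mathrm{OPT}$. If $k\ge1$, then
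$$\mathrm{loss}(T)\le\Big(26+\frac{6t}{k}\Big)\mathrm{OPT}.$$

**Correctness.** If the data followed a tree exactly, every vertex would make its branches conditionally independent. The first lemma shows that the failures of this property can all be charged to the vertices, from one budget of three times the loss. We write $[u,z)$ for the tree path from $u$ to $z$, with $z$ left out.

**Lemma 3.** For every spanning tree $T$ there are masses $\mu(x)\ge0$, $x\in V$, of total at most $3\,\mathrm{loss}(T)$, with the following property. Whenever $z$ is an interior vertex of the path in $T$ from $u$ to $v$,
$$I(u;v\mid z)\le\min\Big\{\mathrm{loss}(T),\ \sum_{x\in[u,z)}\mu(x)\Big\}.$$

Fix an optimal fair tree $T^*$ and a labeling $\sigma^*$ that none of its edges crosses. We obtain the hubs by splitting $T^*$ into pieces of small mass.

**Lemma 4.** Let $k\ge1$ and $\tau=3\,\mathrm{OPT}/k$. There is a set $Z$ with $|Z|\le4k$ such that:

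(a) every pair $uv$ that crosses $\sigma^*$ has $\mathrm{cost}_{\sigma^*}(uv)\le2\tau$;

(b) $f(K_Z)-f(K_Z\cap E_{\sigma^*})\le\mathrm{OPT}$.

Part (a) makes each cut cheap. Part (b) bounds the combined price of removing all crossing pairs between hubs. The next lemma limits the number of cuts.

**Lemma 5.** For every spanning tree $T_0$ and set $Z$, some labeling $\sigma'$ agrees with $\sigma^*$ on $Z\setminus A$ and is crossed by at most $t+|Z|-1$ edges of $T_0$. The ends of these edges have the same labels under $\sigma'$ as under $\sigma^*$.

Finally, the costs bound the weight that is actually lost.

**Lemma 6.** For every spanning tree $T_0$, set $Z$ and labeling $\sigma$,
$$f(E_\sigma\cup K_Z)\ge w(T_0)-\mathrm{cost}(\sigma).$$

**Complexity discussion.** For $r\ge27$, take $k=\lceil6t/(r-26)\rceil$. Theorem 3 then gives ratio $r$ in time $d^{O(t/r)}\mathrm{poly}(n,d)$. This matches the exponent in Theorem 1(2), for $j=1$, up to a factor $O(\log d)$. In polynomial time, ratio $\gamma t+26$ is attainable for every fixed $\gamma>0$. Under Gap-ETH, no ratio $r(t)=o(t/\log t)$ of the kind in Definition 2 is attainable in polynomial time.

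### 4.2 A Private Algorithm

For $k=0$, the cost of a crossing edge does not depend on the labeling, and at most $d-1$ costs are needed. This keeps the privacy budget small. As in [15, 19], *private Kruskal* adds $d-1$ edges one at a time. It selects each by the exponential mechanism from the allowed pairs that close no cycle.

> **Algorithm 2: Private-Cut**
>
> **Input:** $D,P,A,O,\rho$. **Output:** a fair tree.
>
> 1. Compute $T_0$ by private Kruskal on all pairs, with $\epsilon=\sqrt{2\rho/(3(d-1))}$ per round.
> 2. Set $Z=\emptyset$. For each edge of $T_0$ with both ends outside $A$, compute its cost and add Gaussian noise of variance $6(d-1)\Delta^2/\rho$.
> 3. Find a labeling $\sigma$ that minimizes the total noisy cost of the crossing edges of $T_0$.
> 4. Return the result of private Kruskal on $E_\sigma$, with the same $\epsilon$.

**Theorem 4.** Algorithm 2 runs in polynomial time, satisfies $\rho$-zCDP, and always returns a fair tree $T$. With probability at least $1-\beta$,
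$$\mathrm{loss}(T)\le t\cdot\mathrm{OPT}+O\!\left(\frac{d^{3/2}\log n\,\log(d/\beta)}{n\sqrt\rho}\right).$$

## 5 Related Work

*We know of no earlier general approximation guarantee or inapproximability result for fair tree selection.*

**Fair and private data generation.** The closest work is PreFair [19]. It introduced the problem and proved exact NP-hardness from 3-SAT. It also showed that its greedy algorithm is optimal when there are no free attributes and no noise. PrivCI [8] guarantees privacy and fairness, and evaluates faithfulness experimentally, including in KL divergence. Golob, Pentyala and De Cock [9] apply edge refusal to other generators, including PrivBayes. The analysis of private Kruskal that we use is standard; see [17] for private spanning trees.

**Structure learning.** Bhattacharyya et al. [2] study the sample complexity of approximating the unconstrained optimum in KL divergence. Dasgupta [6] proved approximation and hardness results for the log-loss of polytrees, and Harviainen, Sommer and Sorge [11] treat polytrees with general scores. Srebro [21] discusses the difference between approximating the weight of a model and approximating its fit. Trade-offs between time and approximation are known for independent set [4] and for score maximization in Bayesian networks [13].

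**Techniques.** Encoding a truth value by the side on which a vertex lies, with clauses as terminals, is a familiar device from connected-partition problems [12]. Random codes, weighted tree separators and the exchange argument of Lemma 6 are also standard. The new ingredients are the database of Section 3, which turns violated clauses into a large KL gap, and the existence of few hubs (Lemmas 3 and 4).

## 6 Extensions

**Constant-size domains.** The domains in Theorem 1 grow with $t$. If the loss is measured against a population from which we draw samples, constant domains suffice for polynomial hardness.

**Proposition 1.** There are constants $s$ and $\gamma>0$ such that the following holds for every $\delta>0$, unless NP $\subseteq$ BPP. Consider distributions on $d$ attributes with domains of size at most $s$ and $\mathrm{OPT}\le d^\delta$. No $\mathrm{poly}(d)$-time algorithm with sample access returns, for every such distribution, a fair tree of loss at most $\gamma d$ with probability at least $2/3$.

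Treating all attributes as independent already has loss at most $d\ln s$. In the worst case, then, an efficient fair tree learner improves on that trivial bound by at most a constant factor.

**Remaining gaps.** We do not close the factor $\log d$ in the exponent, or the gap between $1/2$ and $7/8$ for the weight objective. We have no matching algorithm for the dependence on the in-degree $j$. Our hard instances have many protected attributes and many outcomes, so they do not settle the case of a single outcome.

## 7 Conclusion

Fairness turns tree selection from an exactly solvable problem into one whose best polynomial-time KL ratio is $t^{1-o(1)}$, unless P = NP. PreFair's greedy step can be replaced by a private algorithm with ratio $t$ and an additive noise term. Under Gap-ETH, improving this ratio by more than a logarithmic factor costs time exponential in the improvement. Enumerating hubs achieves that cost up to a factor $\log d$ in the exponent.

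## A Proofs

### A.1 Proofs for Sections 2 and 3

*Proof of Lemma 1.* Start with a 3-CNF formula that has $m_0$ clauses and at most $s_0$ occurrences per variable. For each variable $x$, introduce a new variable $\bar x$. Replace $\neg x$ by $\bar x$ throughout, and add the clause $\neg x\vee\neg\bar x$. The result is unmixed, has at most $4m_0$ clauses, and has bounded occurrence. It is satisfiable if the original formula is.

Suppose an assignment violates $u$ clauses of the new formula. Wherever $x$ and $\bar x$ are both true, make $\bar x$ false. This repairs one clause and breaks at most $s_0$. Wherever both are false, make $x$ true, which breaks nothing. The resulting assignment of the original variables violates at most $s_0u$ clauses. So $\eta=\eta_0/(4s_0)$ works. ∎

*Proof of Theorem 2.* Guruswami and Khot [10] proved that Max-SAT on unmixed formulas with exactly three literals per clause is NP-hard to approximate within any constant larger than $7/8$.

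Take such a formula, and let $m^*\ge m/2$ be the largest number of clauses that can be satisfied at once. We may assume that both kinds of clause occur. By repeating all clauses, we may also assume that $m$ is large. Put $\gamma=\delta/8$, and build the database with $q=\lceil4/\gamma\rceil$ and $M=m$.

For large $m$,
$$\frac{h_1}{h}\ge\Big(1-\frac2q\Big)\frac{\ln(mq)}{\ln(2emq)}\ge1-\gamma.$$
Also $mMh\ge m\ln(mq)/(2q)$, while $\ln(en)=O(\log m)$. So $\frac32\ln(en)\le\gamma mMh$ for large $m$.

Let $T$ be a fair tree rooted at $a$. Take a labeling that no edge of $T$ crosses, and suppose it violates $u$ clauses. By (4) and Lemma 2(b),
$$w(T)=\sum_v\big(H(v)-H(v\mid\mathrm{pa}(v))\big)\le\tfrac32\ln(en)+mMh-uMh_1\le(m-u+2\gamma m)Mh.$$
By Lemma 2(a), the best fair tree has weight at least $m^*Mh$. If $T$ attains a fraction $7/8+\delta$ of the optimum, then
$$m-u\ge(7/8+\delta)m^*-2\gamma m\ge(7/8+\delta/2)m^*.$$
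The labeling is therefore a $(7/8+\delta/2)$-approximate assignment. ∎

### A.2 Proofs for Section 4

*Proof of Lemma 3.* Given a root, and an ordering of $V$ in which parents precede children, define
$$\kappa(x)=I(x;\text{all earlier vertices}\mid\mathrm{pa}(x)),$$
with $\kappa=0$ at the root. By (1) and the chain rule for entropy, $\sum_x\kappa(x)=\mathrm{loss}(T)$.

Write the path from $z$ to $u$ as $z=x_0,x_1,\dots,x_\ell=u$. Put $W_i=\{v,x_0,\dots,x_{i-2}\}$, so that $W_1=\{v\}$. The chain rule gives
$$I(u;v\mid z)\le\sum_{i=1}^{\ell}I(x_i;v\mid x_0,\dots,x_{i-1})\le\sum_{i=1}^{\ell}I(x_i;W_i\mid x_{i-1}).\tag{5}$$

For the first bound, root $T$ at $v$. Then $x_{i-1}$ is the parent of $x_i$, and $W_i$ consists of ancestors of $x_i$. The $i$-th term of (5) is at most $\kappa(x_i)$, so $I(u;v\mid z)\le\mathrm{loss}(T)$.

For the second bound, fix one root for all triples $u,v,z$. Take two depth-first preorders that visit the children of each vertex in opposite orders, and let $\kappa_1,\kappa_2$ be the corresponding functions. Let $B_x$ consist of $x$ and its descendants. For $x$ other than the root, put $\nu(x)=I(B_x;\mathrm{pa}(x)\mid x)$.

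For each vertex $y$, subadditivity of entropy gives
$$H(B_y\mid y)\le\sum_{x:\,\mathrm{pa}(x)=y}H(B_x\mid y)=\sum_{x:\,\mathrm{pa}(x)=y}\big(H(x\mid y)+H(B_x\mid x)-\nu(x)\big).$$
Sum over $y$. The terms $H(B_x\mid x)$ cancel except at the root, where the term equals $H(V)-H(\text{root})$. By (1), $\sum_x\nu(x)\le\mathrm{loss}(T)$. Hence the masses
$$\mu(y)=\kappa_1(y)+\kappa_2(y)+\sum_{x:\,\mathrm{pa}(x)=y}\nu(x)$$
have total at most $3\,\mathrm{loss}(T)$.

It remains to bound the $i$-th term of (5) by $\mu(x_i)$. The set $W_i$ lies on the path from $x_{i-1}$ to $v$, and this path avoids $x_i$.

- Suppose $x_i$ is the parent of $x_{i-1}$. Then $W_i\subseteq B_{x_{i-1}}$, so the term is at most $\nu(x_{i-1})$.
- Suppose $x_i$ is a child of $x_{i-1}$. Then the path climbs through ancestors of $x_i$, and may then descend into one subtree that does not contain $x_i$. In one of the two preorders, that whole subtree precedes $x_i$. So the term is at most $\max\{\kappa_1(x_i),\kappa_2(x_i)\}$. ∎

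*Proof of Lemma 4.* All tree paths in this proof are paths of $T^*$.

**Choice of the hubs.** Root $T^*$ and give it the masses of Lemma 3. While some vertex has a remaining subtree of mass greater than $\tau$, choose a deepest such vertex, put it in $Z_1$, and delete its subtree. The total mass is at most $k\tau$, so $|Z_1|\le k$. (If $\tau=0$, no vertex is chosen.) Every component of $T^*-Z_1$ has mass at most $\tau$.

If $Z_1$ is empty, take $Z=\emptyset$. Otherwise, let $S$ be the smallest subtree containing $Z_1$. Add to $Z_1$ the vertices of degree at least three in $S$, obtaining a set $Z_2$ with $|Z_2|\le2k$. The vertices of $Z_2$ split $S$ into $|Z_2|-1$ paths. From each of these paths that has an admissible interior vertex, add one such vertex. This gives a set $Z$ with $|Z|\le4k$.

By Lemma 3 and (3), the following holds.

> $(*)$ If $z$ is interior to the path from $u$ to $v$, and $[u,z)$ avoids $Z$, then $w(uz)$ and $w(vz)$ are both at least $w(uv)-\tau$.

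**Part (a).** First consider distinct vertices $x,y$ whose path has no interior hub. We claim that $E_{\sigma^*}\cup K_Z$ joins them by a path of width at least $w(xy)-\tau$, whose only possible interior vertex is an admissible vertex of their tree path.

If $xy\in E_{\sigma^*}\cup K_Z$, use that pair. Otherwise $xy$ crosses $\sigma^*$, and one end, say $x$, is not a hub. No edge of $T^*$ crosses $\sigma^*$, so the path from $x$ to $y$ has an admissible interior vertex $a$. By $(*)$, the path $x-a-y$ has the required width. This proves the claim.

Now let $uv$ cross $\sigma^*$. If its path has no interior hub, the claim gives a detour. Otherwise, let $z$ and $z'$ be the first and last hubs on the path from $u$ to $v$, ends included. Then $z\ne v$ and $z'\ne u$.

- If $z\ne u$, then $(*)$ gives $w(uz)\ge w(uv)-\tau$ and $w(zv)\ge w(uv)-\tau$. The second inequality also holds when $z=u$.
- If $z'\ne v$, then likewise $w(z'v)\ge w(uv)-\tau$.
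- If $z\ne z'$, then $w(zz')\ge w(zv)-\tau\ge w(uv)-2\tau$. This is trivial when $z'=v$. Otherwise it follows from $(*)$, applied to $z'$ on the path from $v$ to $z$.

Join $u$ to $z$, and $z'$ to $v$, using the claim. Join $z$ to $z'$ by their pair in $K_Z$. Omit any step whose ends coincide. The result is a detour of width at least $w(uv)-2\tau$.

**Part (b).** This is trivial if $Z$ is empty. Otherwise, all vertices of $S$ outside $Z$ have degree two in $S$. Suppress them to obtain a tree $T_Z$ on $Z$. Each edge of $T_Z$ either has an admissible end or comes from a path of $T^*$ with no admissible vertex. Hence $T_Z\subseteq K_Z\cap E_{\sigma^*}$.

Root $T^*$ at a hub, and let $Q$ factorize over it with $\mathrm{KL}(D\|Q)=\mathrm{OPT}$. Sum out the vertices outside $S$, and compose the conditional distributions along each suppressed path. This shows that the marginal $Q_Z$ factorizes over $T_Z$.

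Marginalization does not increase KL divergence. So $T_Z$ has loss at most $\mathrm{OPT}$ for the projected database $D_Z$. A maximum spanning tree of $K_Z$ has nonnegative loss for $D_Z$. Identity (2), applied to $D_Z$, now gives $f(K_Z)-w(T_Z)\le\mathrm{OPT}$. Since $w(T_Z)\le f(K_Z\cap E_{\sigma^*})$, part (b) follows. ∎

*Proof of Lemma 5.* Start from $\sigma^*$. Delete from $T_0$ the admissible vertices and the crossing edges, and call the remaining components *regions*.

Suppose a region touches a crossing edge and contains no vertex of $P\cup O\cup Z$. Flip its label. Every edge of $T_0$ from this region to a non-admissible vertex outside it was crossing, and now is not. No new crossing edge appears, and the surviving ones keep the labels of their ends. Recompute the regions and repeat. The number of crossing edges decreases at each step, so the process ends.

The final regions and crossing edges form a forest. Each of its non-isolated nodes contains a vertex of $P\cup O\cup Z$. It therefore has at most $t+|Z|-1$ edges. ∎

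*Proof of Lemma 6.* Process the crossing edges $e$ of $T_0$ one at a time. Deleting $e$ splits the current tree in two. A widest detour for $e$ contains a pair that joins the two parts. This pair lies in $E_\sigma\cup K_Z$ and has weight at least $w(e)-\mathrm{cost}_\sigma(e)$. Insert it. At the end, the tree lies in $E_\sigma\cup K_Z$ and has weight at least $w(T_0)-\mathrm{cost}(\sigma)$. ∎

*Proof of Theorem 3.* Every tree $T(\sigma)$ is fair. Step 2 has $O((2d)^{4k})$ iterations. In each, the costs come from widest-path computations. The minimizing labeling is found by dynamic programming on $T_0$ with two states per vertex, since each cost then depends only on the labels of its two ends. All comparisons can be made exactly, because $n\,w(uv)$ is the logarithm of a rational number with polynomially many bits.

Since $T_0$ is an unconstrained optimum, $\mathrm{loss}(T_0)\le\mathrm{OPT}$.

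Let $k=0$. If $uv$ crosses $\sigma^*$, its path in $T^*$ has an admissible interior vertex $a$. By Lemma 3 and (3), the detour $u-a-v$ shows that $\mathrm{cost}_{\sigma^*}(uv)\le\mathrm{OPT}$. By Lemma 5, the minimizing labeling has cost at most $(t-1)\mathrm{OPT}$. Lemma 6 and (2) give $\mathrm{loss}(T)\le t\cdot\mathrm{OPT}$.

Let $k\ge1$. Consider the iteration that uses the set $Z$ of Lemma 4, labeled as in $\sigma^*$. By Lemmas 4(a) and 5, the labeling $\sigma$ found in this iteration has $\mathrm{cost}(\sigma)\le2\tau(t+4k)$. Also $K_Z\cap E_\sigma=K_Z\cap E_{\sigma^*}$. Submodularity, Lemma 6 and Lemma 4(b) give
$$\begin{aligned}f(E_\sigma)&\ge f(E_\sigma\cup K_Z)-\big(f(K_Z)-f(K_Z\cap E_\sigma)\big)\\&\ge w(T_0)-2\tau(t+4k)-\mathrm{OPT}.\end{aligned}$$
By (2),
$$\mathrm{loss}(T)\le2\,\mathrm{OPT}+2\tau(t+4k)=(26+6t/k)\,\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 4.* Each run of private Kruskal uses a budget of $(d-1)\epsilon^2/2=\rho/3$. The largest width of a detour is a maximum of minima of weights, so it has sensitivity at most $\Delta$. Given $T_0$, the vector of costs thus has $\ell_2$-sensitivity at most $2\Delta\sqrt{d-1}$, and step 2 uses $\rho/3$. Step 3 is post-processing, carried out by the same dynamic program as before. The output lies in $E_\sigma$, so it is fair.

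With probability at least $1-\beta$, every selection and every noisy cost has error at most
$$\xi=O\big(\Delta\sqrt{d/\rho}\,\log(d/\beta)\big).$$
Assume this event.

In round $i$ of private Kruskal, the current forest has $i-1$ edges. By the matroid exchange property, one of the $i$ heaviest edges of a maximum spanning tree is still available. Each run therefore loses at most $d\xi$ in weight. In particular, $\mathrm{loss}(T_0)\le\mathrm{OPT}+d\xi$.

Lemmas 5 and 6 hold for every spanning tree $T_0$. As in the case $k=0$ above, some labeling has cost at most $(t-1)\mathrm{OPT}$. The labeling found in step 3 therefore has true cost at most $(t-1)\mathrm{OPT}+2d\xi$. Applying Lemma 6 and adding the error of step 4 gives $\mathrm{loss}(T)\le t\cdot\mathrm{OPT}+4d\xi$. ∎

### A.3 Proof for Section 6

*Proof of Proposition 1.* We may assume $\delta<1$. Take a formula from Lemma 1, and let $M=\lceil(2m)^{1/\delta}\rceil$. Use the attributes and roles of Section 3, with the following distribution.

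Draw an independent uniform bit $R_c$ for each clause $c$. A variable $x$ is the tuple of the bits of its clauses, so its domain has bounded size. Each $v_{c,\ell}$ is a copy of $R_c$, flipped independently with probability $1/4$. The attribute $a$ is constant. This distribution is easy to sample, and $M\le d\le2mM$ for large $m$. Writing $H_2$ for the binary entropy function,
$$H(V)=m\ln2+mM\,H_2(1/4).$$

Suppose the formula is satisfiable. Since $\sum_xH(x)\le3m\ln2$, the tree from Lemma 2(a) has loss at most $2m\ln2\le d^\delta$.

Now take any fair tree, rooted at $a$, and a labeling that none of its edges crosses. Suppose the labeling violates $u$ clauses. Every clause attribute has conditional entropy at least $H_2(1/4)$. For an attribute of a violated clause, the parent is either independent of it or is another attribute of the same clause. Its conditional entropy is then at least $H_2(3/8)$. With $\zeta=H_2(3/8)-H_2(1/4)>0$, identity (1) gives
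$$\mathrm{loss}\ge uM\zeta-m\ln2.$$

Set $\gamma=\eta\zeta/4$. A loss of at most $\gamma d$ implies
$$\frac um\le\frac\eta2+\frac{\ln 2}{M\zeta}<\eta$$
for large $m$. Running the supposed algorithm on simulated samples would therefore solve the NP-hard gap problem of Lemma 1 in randomized polynomial time. ∎
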